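# Sharp Noise Tolerance of Stochastic Gradient Barker Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient Barker dynamics (SGBD) is a sampler for large datasets in which a noisy gradient decides the sign of each increment. Its accuracy depends on how well a logistic probability can be estimated, by a number in $[0,1]$, from a Gaussian observation with standard deviation $s$. The existing guarantees are a bias below $0.019$ for $s<1.702$ and the impossibility of unbiased estimation for $s>1.596$. We prove that the least worst-case bias is $(C_*+o(1))e^{-2\pi^2/s^2}$ as $s\to0$, where $C_*=1.7706\ldots$ is an explicit infinite product. For every $s$ it lies between $1/5$ and $202$ times $e^{-2\pi^2/s^2}$, and a closed-form estimator meets the upper bound. For estimators that increase with the gradient, the optimum is $(4\pi+o(1))s^{-2}e^{-2\pi^2/s^2}$. When the noise level is unknown, the optimal exponent falls from $2\pi^2$ to exactly $\pi^2/2$.

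## 1 INTRODUCTION

Stochastic gradient samplers save computation by using minibatch gradients (Welling and Teh, 2011), at the price of an extra bias. In the Barker proposal (Livingstone and Zanella, 2022), the gradient enters only through the logistic probability of keeping the sign of an increment. Mauri and Zanella (2024) introduced the stochastic gradient version, SGBD, and asked how much Gaussian noise this probability can tolerate. They constructed an estimator with bias below $0.019$ at moderate noise levels, and ruled out unbiased estimators at large ones. Their results leave the least attainable bias undetermined.

A related problem arises in the minibatch Barker acceptance test of Seita et al. (2017). There one seeks a correction variable whose sum with a Gaussian is as close as possible to logistic. Corrections have been computed by ridge regression (Seita et al., 2017), Gaussian mixture fitting (Heikkilä et al., 2019) and series expansions (Luo et al., 2019). An exact solution is impossible, because an unbiasedly estimable function of a normal mean must be entire (Stefanski, 1989). We know of no published determination of the optimal error in either problem. Here we find both errors asymptotically, with their exact constants, and give bounds for SGBD that hold at every noise level.

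Section 2 recalls SGBD and its known guarantees. Section 3.1 states the main result, and Section 3.2 gives the closed-form estimator. Sections 3.3 and 3.4 treat monotone estimators and unknown noise levels. Section 4 evaluates the bounds, and Section 5 lists open questions. All proofs are in the supplement.

## 2 BACKGROUND

Let the target density on $\mathbb R^d$ be proportional to $e^{g(\theta)}$. We write $F(x)=(1+e^{-x})^{-1}$ for the logistic distribution function, $Z$ for a standard normal variable, and $\Phi,\phi$ for its distribution function and density.

### 2.1 The Barker proposal

For each coordinate $j$, the unadjusted Barker algorithm draws an increment $z$ from a symmetric density $\mu_\sigma$. It moves by $z$ with probability $F(z\delta)$, where $\delta=\partial_jg(\theta)$, and by $-z$ otherwise. SGBD observes only an estimate $\hat\delta$ of $\delta$. We use the noise model of Mauri and Zanella (2024, Condition 2).

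**Condition 1 (Gaussian noise).** $\hat\delta\sim N(\delta,\tau^2)$, with $\tau>0$ known.

Fix $z\ne0$ and put $x=z\delta$, $Y=z\hat\delta$ and $s=\tau|z|$, so that $Y\sim N(x,s^2)$. An *estimator* is a Borel function $h:\mathbb R\to[0,1]$, which may depend on $s$. The algorithm keeps the sign of $z$ with probability $h(Y)$. Randomized rules reduce to this form by averaging. Define

$$
b(h)=\sup_{x\in\mathbb R}\big|\mathbb E\,h(x+sZ)-F(x)\big|,\qquad B(s)=\inf_h b(h).
$$

### 2.2 Existing guarantees

For $s<1.702$, the corrected estimator of Mauri and Zanella (2024) is $\tilde h(y)=F\big(1.702\,y/\sqrt{1.702^2-s^2}\big)$. Their Corollary 1 gives $b(\tilde h)<0.019$. It rests on the bound (Bowling et al., 2009)

$$
\sup_x|F(x)-\Phi(x/1.702)|<0.0095. \tag{1}
$$

For larger $s$ they use the extreme estimator $\mathbf 1(y>0)$. Their Proposition 3 shows that no estimator is unbiased when $s>4\phi(0)\approx1.596$.

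The bias of $\tilde h$ is at least of order $s^2$. Indeed, at $x=1$ it equals $\tfrac12s^2\{F''(1)+F'(1)/1.702^2\}+O(s^4)$, and the term in braces is nonzero.

## 3 OPTIMAL ESTIMATION OF THE FLIPPING PROBABILITY

### 3.1 Sharp noise tolerance

Our main result involves the constant

$$
C_*=\frac\pi8\prod_{k=1,3,5,\dots}\left(\frac{2}{1+\sqrt{1-k^{-2}}}\right)^{2}=1.7706\ldots
$$

**Proposition 1 (Least possible bias).** *Under Condition 1,*

$$
\lim_{s\to0}e^{2\pi^2/s^2}B(s)=C_*. \tag{2}
$$

*Moreover, for every $s>0$,*

$$
\max\Big\{\tfrac15,\ C_*\big(1-7e^{-\pi^2/s^2}\big)\Big\}\ \le\ e^{2\pi^2/s^2}B(s)\ \le\ 202. \tag{3}
$$

The lower bound makes impossibility quantitative at every noise level. In particular, keeping $\tau|z|$ below $1.596$ does not remove the bias. On the other hand, tiny biases are compatible with substantial noise. By (2), the largest noise level $s_\eta$ that allows a bias of $\eta$ satisfies

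$$
2\pi^2/s_\eta^2=\log(C_*/\eta)+o(1)\qquad(\eta\to0).
$$

**Remark 1.** The lower bound comes from the pole of $F$ at $i\pi$, which the entire function $x\mapsto\mathbb Eh(x+sZ)$ cannot reproduce. Three-lines arguments of this kind are familiar from population recovery (Polyanskiy et al., 2017). To obtain the constant, we combine one with the Green function of an interval, as in the Bernstein–Walsh inequality, and with a sharp Fourier bound for $[0,1]$-valued functions. The matching estimators use pulse-width modulation: they switch between values near $0$ and near $1$ with period about $s^2$, and have local average $F$.

### 3.2 A closed-form estimator

For $s\le\sqrt2$, set

$$
a=1+s^2/4,\qquad \kappa=\pi\sqrt{1-s^2/2},\qquad \lambda=(\pi+\kappa\sqrt a)/s^2 .
$$

Let $\mathcal M(\zeta)=\int_0^\infty e^{-\zeta v-v^2/2}dv$ be the Mills ratio, here with a complex argument. For $y<0$ define

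$$
h^\star(y)=\sum_{k\ge1}(-1)^{k-1}e^{ky-k^2s^2/2}
+\frac2s\,e^{-\pi^2/4-y^2/8}\operatorname{Re}\left\{e^{i\lambda y}\mathcal M\!\left(\frac{\sqrt a\,|y|+i\kappa}{s}\right)\right\}, \tag{4}
$$

and extend it by $h^\star(y)+h^\star(-y)=1$. For $\sqrt2<s<1.702$ take $h^\star(y)=\Phi(y/\sqrt{1.702^2-s^2})$. For $s\ge1.702$ take the extreme estimator.

**Proposition 2 (Explicit correction).** *For every $s>0$, $h^\star$ takes values in $[0,1]$ and $b(h^\star)\le202\,e^{-2\pi^2/s^2}$. For $s\le\sqrt2$,*

$$
b(h^\star)\le\frac2\pi\exp\left\{-\frac{\pi^2}4-\frac{\pi^2}{2s^2}\Big(a^{-1/2}+\sqrt{1-s^2/2}\Big)^2\right\}+e^{-4\pi^2/s^2}. \tag{5}
$$

The bound extends to whole trajectories. Suppose that each iteration supplies a fresh gradient estimate with law $N(\nabla g(\theta),\Sigma_\theta)$, where $\Sigma_\theta\preceq\tau^2I$ is known. Consider the following update.

1. Add independent $N(0,\tau^2I-\Sigma_\theta)$ noise to the estimate, obtaining $(\hat\delta_1,\dots,\hat\delta_d)$.
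2. Draw $z_1,\dots,z_d$ independently from $\mu_\sigma$.
3. Independently for each $j$, move by $z_j$ with probability $h^\star(z_j\hat\delta_j)$, computed at $s=\tau|z_j|$, and by $-z_j$ otherwise.

**Corollary 1 (Trajectory error).** *Start this chain and the full-gradient unadjusted Barker chain at the same point. The total variation distance between the laws of their first $T$ steps is at most*

$$
202\,Td\int e^{-2\pi^2/(\tau z)^2}\mu_\sigma(z)\,dz .
$$

### 3.3 Monotone estimators

The estimators of Mauri and Zanella (2024) are nondecreasing in $y$. So is every rule that keeps the sign when $Y+X>0$ for an independent correction variable $X$. Let $B^\uparrow(s)$ be the infimum of $b(h)$ over nondecreasing estimators.

**Proposition 3 (Cost of monotonicity).** *As $s\to0$,*

$$
B^\uparrow(s)=(4\pi+o(1))\,s^{-2}e^{-2\pi^2/s^2}.
$$

*The same formula gives the infimum, over all $X$ independent of $Z$, of the Kolmogorov distance between $X+sZ$ and the logistic law.*

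The second statement solves the correction problem of Seita et al. (2017, Section 4) asymptotically. The first shows that monotonicity costs a factor of $(4\pi/C_*+o(1))s^{-2}$.

### 3.4 Unknown noise level

In practice $\tau$ has to be inferred from the minibatch.

**Condition 2 (Gaussian replicates).** We observe $n$ independent $N(\delta,n\tau^2)$ gradient estimates with average $\hat\delta$, and $\tau$ is unknown.

After an orthogonal transformation and rescaling, the data are independent variables $Y\sim N(x,s^2)$ and $W\sim N(0,s^2I_{n-1})$. An estimator is now a Borel function $h:\mathbb R^n\to[0,1]$ that does not depend on $s$. Write $b_s(h)=\sup_x|\mathbb Eh(Y,W)-F(x)|$.

For $n\ge4$, let $r$ be the norm of the first three coordinates of $W$, and define

$$
h^\circ(Y,W)=\begin{cases}r^{-1}\arg(1+e^{Y+ir}),&r<\pi,\\ \mathbf 1(Y>0),&r\ge\pi,\end{cases}
$$

with value $F(Y)$ at $r=0$. The first branch is the complex-variable estimator of Stefanski et al. (2005) with three degrees of freedom. Their unbiasedness result concerns entire functions, so it does not cover $F$.

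**Proposition 4 (Cost of adaptation).** *Assume Condition 2.*

*(a) If $n\ge4$, then $h^\circ$ takes values in $[0,1]$, and for every $s>0$*

$$
b_s(h^\circ)\le\Big(1+\frac{\pi^2}{2s^2}\Big)e^{-\pi^2/(2s^2)}.
$$

*(b) For every fixed $n\ge2$ and every estimator $h$, $\ \limsup_{s\to0}s^2\log b_s(h)\ge-\pi^2/2$.*

Thus an exponentially small bias needs no knowledge of $\tau$. For any fixed $n\ge4$, the best exponent is exactly a quarter of the one in Proposition 1.

## 4 NUMERICAL COMPARISON

The table evaluates the proved bounds, with upper bounds rounded up and lower bounds rounded down.

| $s=\tau\lvert z\rvert$ | Mauri and Zanella (2024) | Upper bound (5) | Lower bound (3) |
|---|---|---|---|
| 0.8 | 0.019 | $2.8\times10^{-12}$ | $7.1\times10^{-14}$ |
| 1.0 | 0.019 | $1.8\times10^{-7}$ | $4.7\times10^{-9}$ |
| 1.2 | 0.019 | $7.5\times10^{-5}$ | $1.9\times10^{-6}$ |
| 1.4 | 0.019 | $5.3\times10^{-3}$ | $7.1\times10^{-5}$ |

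## 5 CONCLUSION

We determined the least bias that Gaussian gradient noise adds to the Barker flipping rule, with its exact asymptotic constant, and quantified the costs of monotonicity and of an unknown variance. These results concern the logistic rule under Gaussian noise. They do not address the discretization error of the unadjusted chain, which is studied by Livingstone et al. (2024).

Open questions include the rate of convergence in (2), a closed-form estimator attaining $C_*$, and the regime of Condition 2 in which $n$ grows as $s$ decreases.

## References

Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *JRSS B* 36.

Arendt, W., Batty, C., Hieber, M. and Neubrander, F. (2011). *Vector-valued Laplace Transforms and Cauchy Problems*, 2nd ed. Birkhäuser.

Biane, P., Pitman, J. and Yor, M. (2001). Probability laws related to the Jacobi theta and Riemann zeta functions, and Brownian excursions. *Bull. AMS* 38.

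Bowling, S., Khasawneh, M., Kaewkuekool, S. and Cho, B. (2009). A logistic approximation to the cumulative normal distribution. *J. Ind. Eng. Manag.* 2.

Heikkilä, M., Jälkö, J., Dikmen, O. and Honkela, A. (2019). Differentially private Markov chain Monte Carlo. arXiv:1901.10275.

Livingstone, S., Nüsken, N., Vasdekis, G. and Zhang, R.-Y. (2024). Skew-symmetric schemes for stochastic differential equations with non-Lipschitz drift: an unadjusted Barker algorithm. arXiv:2405.14373.

Livingstone, S. and Zanella, G. (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *JRSS B* 84.

Luo, R., Zhang, Q., Yang, Y. and Wang, J. (2019). Replica-exchange Nosé-Hoover dynamics for Bayesian learning on large datasets. arXiv:1905.12569.

Mauri, L. and Zanella, G. (2024). Robust approximate sampling via stochastic gradient Barker dynamics. *AISTATS*. arXiv:2405.08999.

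Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Seita, D., Pan, X., Chen, H. and Canny, J. (2017). An efficient minibatch acceptance test for Metropolis-Hastings. *UAI*. arXiv:1610.06848.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Stefanski, L. A., Novick, S. J. and Devanarayan, V. (2005). Estimating a nonlinear function of a normal mean. *Biometrika* 92.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* 2.

Welling, M. and Teh, Y. W. (2011). Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.

# Supplementary Materials

## A PROOFS AND ADDITIONAL LEMMAS

### A.1 Preliminaries

Put $t=s^2$, $\varepsilon=e^{-2\pi^2/t}$, $\Omega=2\pi/t$ and $\phi_s(\zeta)=(2\pi t)^{-1/2}e^{-\zeta^2/(2t)}$. For bounded Borel $f$, the function $Pf(\zeta)=\int f(y)\phi_s(\zeta-y)dy$ is entire. We write $b(f)=\sup_{\mathbb R}|Pf-F|$ even when $f$ leaves $[0,1]$. Completing the square gives, for real $x,v,\lambda$,

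$$
Pf(x+iv)=e^{v^2/(2t)}\,\mathbb E[f(x+sZ)e^{ivZ/s}], \tag{6}
$$

$$
P(e^{i\lambda\cdot}f)(\zeta)=e^{i\lambda\zeta-t\lambda^2/2}Pf(\zeta+it\lambda). \tag{7}
$$

Suppose $f$ is bounded and holomorphic on an open horizontal strip containing $\mathbb R$. Shifting the contour gives $Pf(\zeta)=\mathbb Ef(\zeta+sZ)$ on that strip. Hence $Pf\to f$ uniformly on closed substrips as $t\to0$.

The map $\mathcal T(\zeta)=\tanh((\zeta-i\pi)/4)$ sends the strip $0<\operatorname{Im}\zeta<2\pi$ conformally onto the unit disc, with $\mathcal T(i\pi)=0$ and $\mathcal T'(i\pi)=1/4$. Therefore harmonic measure from $i\pi$ equals $\omega/2$ on each boundary line, where

$$
\omega(dx)=\frac{dx}{2\pi\cosh(x/2)}.
$$

Define $\mathcal G(f)=\exp\int\log f\,d\omega$ and $\psi=\pi^{-1}\sin(\pi F)$. Note that $\psi\ge F(1-F)=F'$.

Under $\omega$, the angle $\vartheta$ defined by $\cos\vartheta=\tanh(x/2)$ is uniform on $(0,\pi)$. In this variable $F'=\frac14\sin^2\vartheta$ and

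$$
\pi\psi=\cos(\tfrac\pi2\cos\vartheta)=\prod_{k=1,3,\dots}(1-k^{-2}\cos^2\vartheta).
$$

The classical integral $\frac1\pi\int_0^\pi\log(p^2\cos^2\vartheta+q^2\sin^2\vartheta)d\vartheta=2\log\frac{p+q}2$, for $p,q\geq0$, now gives

$$
\mathcal G(F')=\frac1{16},\qquad \frac1{8\mathcal G(\psi)}=C_*\le2, \tag{8}
$$

and, for $b>0$,

$$
\frac{\mathcal G(\psi+b)}{\mathcal G(\psi)}\le\frac{\mathcal G(F'+b)}{\mathcal G(F')}=\big(2\sqrt b+\sqrt{1+4b}\big)^2\le e^{4\sqrt b}. \tag{9}
$$

### A.2 Proof of Proposition 1: lower bounds

**Lemma 1.** *Let $h$ be an estimator, $D=Ph-F$ and $b=b(h)$. Then $b>0$ and*

$$
1\le4b\;\mathcal G\big(b+2|D(\cdot+2\pi i)|\big).
$$

*Proof.* In the closed strip $0\le\operatorname{Im}\zeta\le2\pi$, the only singularity of $D$ is a simple pole at $i\pi$ with residue $-1$. In particular $D$ cannot vanish on $\mathbb R$, so $b>0$. By (6), $D$ is bounded in the strip outside any neighbourhood of the pole.

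Let $\Gamma(w)=\log|w+\sqrt{w^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$, extended by zero on $[-1,1]$. It is continuous and subharmonic on $\mathbb C$. It satisfies $\Gamma(w)\le\log(1+2|w|)$, and $\Gamma(w)-\log(2|w|)\to0$ at infinity.

The function $U=\Gamma(D/b)+\log|\mathcal T|$ therefore extends continuously to $i\pi$, with value $\log(1/(2b))$. It is bounded and continuous on the closed strip. It is subharmonic off $i\pi$, hence also at $i\pi$. It vanishes on $\mathbb R$, where $D/b\in[-1,1]$. The sub-mean inequality gives

$$
\log\frac1{2b}\le\frac12\int\log\Big(1+\frac{2|D(x+2\pi i)|}{b}\Big)\,\omega(dx),
$$

which rearranges to the claim. ∎

Put $\Theta=2\pi Z/s$, so that $\mathbb Ee^{i\Theta}=\varepsilon$. Since $F$ has period $2\pi i$, (6) gives

$$
\varepsilon D(x+2\pi i)=\mathbb E\big[(h(x+sZ)-F(x))e^{i\Theta}\big]. \tag{10}
$$

*The bound $1/5$.* From $|h-F|\le h(1-F)+(1-h)F$, the modulus of (10) is at most $2F'(x)+b$. Lemma 1, Jensen's inequality and $\int F'd\omega=1/8$ yield

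$$
1\le4b^2+\frac{8b}\varepsilon\Big(\frac14+b\Big).
$$

If $b\le\varepsilon/5$, the right side is at most $0.88$. Hence $b>\varepsilon/5$.

*The bound with $C_*$.* We may assume $\varepsilon<1/49$ and $b\le C_*\varepsilon\le2\varepsilon$, since otherwise the claim is immediate. Relative to the uniform law on the circle, $\Theta$ modulo $2\pi$ has density

$$
\sum_{k\in\mathbb Z}\varepsilon^{k^2}e^{ik\vartheta}\le M:=1+3\varepsilon .
$$

A function on the circle with values in $[0,M]$ and mean $p$ has first Fourier coefficient of modulus at most $(M/\pi)\sin(\pi p/M)$. Indeed, its integral against a shifted cosine is largest when it equals $M$ on an arc centred at the maximum of the cosine. This bound is 1-Lipschitz in $p$.

Apply it to the density above multiplied by $\mathbb E[h(x+sZ)\mid\Theta\bmod2\pi]$, whose mean is $Ph(x)$. When $F(x)\le1/2$, we obtain

$$
\varepsilon|D(x+2\pi i)|\le\frac M\pi\sin\frac{\pi F(x)}M+b+\varepsilon F(x)\le(1+5\varepsilon)\psi(x)+b,
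$$

where we used $F\le\frac\pi2\psi$. When $F(x)>1/2$, the same argument applies to $1-h$ and $1-F$. Thus

$$
b+2|D(\cdot+2\pi i)|\le\frac{2(1+5\varepsilon)}\varepsilon(\psi+b).
$$

Lemma 1, (8) and (9) now give

$$
b\ge C_*\varepsilon\,e^{-5\varepsilon-4\sqrt{2\varepsilon}}\ge C_*\varepsilon(1-7\sqrt\varepsilon).\qquad∎
$$

### A.3 Proof of Proposition 2

Let $V=\sum_{k\ge1}2E_k/k^2$, with independent standard exponentials $E_k$. We use two known facts (Andrews and Mallows, 1974; Biane et al., 2001). The first is $F(x)=\mathbb E\Phi(x/\sqrt V)$. The second is that $V$ has distribution function

$$
Q(v)=\sum_{k\in\mathbb Z}(-1)^ke^{-k^2v/2}=2\sqrt{2\pi/v}\sum_{j=1,3,\dots}e^{-\pi^2j^2/(2v)}. \tag{11}
$$

For $y\neq0$ define $h_0(y)=\mathbb E\Phi\big(y/\sqrt{(V-t)_+}\big)$, reading $\Phi(y/0)$ as $\mathbf 1(y>0)$. Then $h_0(y)+h_0(-y)=1$, and $h_0$ has a jump of size $Q(t)$ at zero.

**Lemma 2.** *For $y<0$,*

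$$
h_0(y)=\sum_{k\ge1}(-1)^{k-1}e^{ky-k^2t/2},\qquad \frac{e^{y-t/2}}{1+e^{y-t}}\le h_0(y)\le F(y). \tag{12}
$$

*Also $h_0'\ge e^{-t/2}F'$ away from zero, and for real $x$*

$$
F(x)-Ph_0(x)=\sum_{j=1,3,\dots}\frac{2x}{x^2+\pi^2j^2}\,e^{-(x^2+\pi^2j^2)/(2t)}. \tag{13}
$$

*Proof.* For $y<0$ we have $h_0(y)=\int_0^\infty\Phi(y/\sqrt v)Q'(t+v)dv$. Integrate the first series in (11) termwise, using $k^2\int_0^\infty\Phi(y/\sqrt v)e^{-k^2v/2}dv=e^{ky}$. This gives the series in (12).

The upper bound in (12) follows from $(V-t)_+\le V$. The series shows that $h_0(y)=e^{y-t/2}(1-h_0(y-t))$. Inserting the upper bound at $y-t$ gives the lower bound.

Since $V$ is $2E_1$ plus an independent nonnegative variable, $e^{v/2}Q'(v)$ is nondecreasing. Hence $Q'(t+v)\ge e^{-t/2}Q'(v)$. Differentiating the mixtures that define $h_0$ and $F$ gives $h_0'\ge e^{-t/2}F'$.

Finally, $Ph_0(x)=\mathbb E\Phi(x/\sqrt{\max(V,t)})$. By the second series in (11),

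$$
F(x)-Ph_0(x)=\int_0^t\frac{x\,\phi(x/\sqrt v)}{2v^{3/2}}Q(v)\,dv=\sum_{j=1,3,\dots}\int_0^t\frac{x}{v^2}e^{-(x^2+\pi^2j^2)/(2v)}dv,
$$

which is (13). ∎

We next cancel the term $j=1$ in (13). For bounded continuous $\rho:\mathbb R\to\mathbb C$ and $y\ne0$, put

$$
u_\rho(y)=\int_0^{-\operatorname{sgn}(y)\infty}e^{(y+i\pi)v-tv^2/2}\rho(y-tv)\,dv,\qquad h_\rho=h_0+2\operatorname{Re}u_\rho .
$$

The integral is oriented. On each half-line, $u_\rho$ solves $tu'-(y+i\pi)u=\rho$, which is the equation of Stein (1972) with an imaginary mean.

**Lemma 3.** *Suppose $t\le2$ and $P\rho(-i\pi)=1$. Then $h_\rho(0+)\ge h_\rho(0-)$, and*

$$
b(h_\rho)\le\sup_{x\in\mathbb R}\frac{2|P\rho(x)|}{|x+i\pi|}+\varepsilon^2 .
$$

*Proof.* We have $\phi_s(y-x)e^{yv-tv^2/2}=e^{xv}\phi_s(y-tv-x)$. Fubini's theorem and the substitution $w=y-tv$ give

$$
Pu_\rho(x)=\int\phi_s(w-x)\rho(w)\int_0^{-w/t}e^{(x+i\pi)v}dv\,dw
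=\frac{e^{-(x^2+\pi^2)/(2t)}P\rho(-i\pi)-P\rho(x)}{x+i\pi}.
$$

Twice the real part of the first term on the right is the term $j=1$ of (13). The remaining terms of (13) total at most $\sum_{j=3,5,\dots}\varepsilon^{j^2/4}/(\pi j)\le\varepsilon^2$ in modulus. This proves the bias bound.

The jump of $u_\rho$ at zero is

$$
-\int_{\mathbb R}e^{i\pi v-tv^2/2}\rho(-tv)dv=-\sqrt{2\pi/t}\;e^{-\pi^2/(2t)}P\rho(-i\pi).
$$

By (11), the jump $Q(t)$ of $h_0$ is at least twice its modulus. ∎

*Proof of Proposition 2.* First let $t\le2$, and take $\rho(y)=\sqrt a\,e^{-\pi^2/4+i\lambda y-y^2/8}$. A Gaussian integral gives

$$
P\rho(\zeta)=\exp\Big\{-\frac{\pi^2}4+\frac{-\zeta^2/8+i\lambda\zeta-t\lambda^2/2}{a}\Big\}.
$$

Since $t\lambda-\pi=\kappa\sqrt a$, the exponent at $\zeta=-i\pi$ is $-\pi^2/4+(\pi^2-\kappa^2)/(2t)=0$. For $y=-r<0$, rescaling $v$ gives

$$
u_\rho(y)=e^{-\pi^2/4+i\lambda y-y^2/8}J,\qquad J=\int_0^\infty e^{-(\sqrt a\,r+i\kappa)v-tv^2/2}dv .
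$$

Also $u_\rho(-y)=-\overline{u_\rho(y)}$. Hence $h_\rho=h^\star$ away from zero, and Lemma 3 gives (5).

To simplify (5), note that $1/a\ge1-t/4+t^2/24$. Since $a(1-t/2)\le1-t/4$, we also have $2\sqrt{(1-t/2)/a}\ge(2-t)(1+t/8)$. Therefore

$$
\big(a^{-1/2}+\sqrt{1-t/2}\big)^2\ge4-\tfrac32t-\tfrac1{12}t^2\ge4-\tfrac53t .
$$

It follows that $b(h^\star)\le\frac2\pi e^{7\pi^2/12}\varepsilon+\varepsilon^2\le202\varepsilon$.

*Range of $h^\star$.* Since $h_0\le1/2$ on the negative half-line, it suffices to show $2|u_\rho|\le h_0$ there. By (12) and $2e^{-\pi^2/4}<0.17$, this follows from $\Psi(r)\le1/|J|$, where

$$
\Psi(r)=0.17\,(e^{r+t/2}+e^{-t/2})\,e^{-r^2/8}.
$$

We have

$$
1/|J|\ge\max\big\{\sqrt a\,r,\ \sqrt{2t/\pi},\ \kappa/2\big\}.
$$

The first two bounds follow by taking moduli in the integral, and the third by one integration by parts.

The logarithmic derivative of $\Psi$ is $F(r+t)-r/4$. So $\Psi$ increases on $[0,2]$. Also $\Psi(r)/r$ is nonincreasing on $(0,\infty)$, because $1-r/4-1/r\le0$. Moreover,

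$$
\Psi(0.9)\le\Psi_0(t):=0.378\,e^{t/2}+0.154\,e^{-t/2}.
$$

The function $\Psi_0$ is convex, and its values at $t=0,1,2$ are below $0.54$, $0.72$ and $1.09$. Comparing it with concave functions at the endpoints gives

- $\Psi_0(t)\le0.9\sqrt a$ on $[0,2]$;
- $\Psi_0(t)\le\kappa/2$ on $[0,1]$;
- $\Psi_0(t)\le\sqrt{2t/\pi}$ on $[1,2]$.

The first inequality proves $\Psi(r)\le1/|J|$ for $r\ge0.9$. The other two prove it for $r\le0.9$.

*Larger noise.* For $\sqrt2<s<1.702$ we have $Ph^\star(x)=\Phi(x/1.702)$, so (1) gives $b(h^\star)<0.0095<202e^{-\pi^2}\le202\varepsilon$. For $1.702\le s\le2$, (1) and $|\partial_s\Phi(x/s)|\le\phi(1)/s$ give $b(h^\star)<0.05<202\varepsilon$. For $s>2$ we have $202\varepsilon>1$. ∎

### A.4 Proof of Proposition 1: upper bounds

The upper bound in (3) follows from Proposition 2. It remains to prove $\limsup_{t\to0}B(s)/\varepsilon\le C_*$.

Fix an integer $K\ge2$, put $q=1-1/K$, and let $\chi$ be either $\psi$ or $F'$. The second choice is needed for Proposition 3. Implied constants may depend on $K$, and all $o(1)$ terms are uniform in $x$ and $y$ as $t\to0$. The next lemma adapts the classical construction of an outer function.

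**Lemma 4.** *There is a holomorphic function $R$ on $-\pi<\operatorname{Im}\zeta<3\pi$, with $R(i\pi)=1$ and $R(\zeta)=O(e^{-2|\operatorname{Re}\zeta|})$, such that $m(\zeta)=-R(\zeta)/(\zeta-i\pi)$ satisfies, for real $x$,*

$$
0<|m(x)|\le q^2\chi(x),\qquad 2|m(x+2\pi i)|\le C_K:=\frac{e^{21/K}}{8q^2\mathcal G(\chi)} .
$$

*Proof.* The function $L=\log\chi$ is even, negative and decreasing in $|x|$, with $L(x)=-|x|+O(1)$. Choose $x_0$ such that $L(x)+x^2/K\ge0$ for $|x|\ge x_0$. The periodic extension of $L$ from $[-x_0,x_0]$ is continuous and lies between $L$ and $L+x^2/K$. Approximating it uniformly from below gives a real cosine polynomial $\ell(x)=a_0+\sum_ka_k\cos(\xi_kx)$, with $\xi_k>0$, such that

$$
L(x)-1/K\le\ell(x)\le L(x)+x^2/K .
$$

Define the entire function

$$
\Lambda(\zeta)=a_0\Big(1+\frac{i\zeta}{2\pi}\Big)+\sum_ka_k\frac{i\sin(\xi_k(\zeta-2\pi i))}{\sinh(2\pi\xi_k)}.
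$$

Its real part is bounded on horizontal strips, equals $\ell$ on $\mathbb R$, and vanishes on $\mathbb R+2\pi i$. Hence $\operatorname{Re}\Lambda(i\pi)=\frac12\int\ell\,d\omega$. Set

$$
m(\zeta)=c_0\exp\{\Lambda(\zeta)-\zeta^2/K+ic_1\zeta\}\big/\mathcal T(\zeta),\qquad|c_0|=q^2 .
$$

Choose $c_1\in\mathbb R$ and the argument of $c_0$ so that the residue at $i\pi$ is $-1$. The condition on $c_1$ is

$$
4q^2\exp\Big\{\tfrac12\int\ell\,d\omega+\pi^2/K-\pi c_1\Big\}=1 .
$$

Then $R=-(\zeta-i\pi)m$ is holomorphic on the stated strip and has Gaussian decay there. On the real line, $|m(x)|=q^2e^{\ell(x)-x^2/K}\le q^2\chi(x)$. On the upper line,

$$
2|m(x+2\pi i)|\le2q^2e^{4\pi^2/K-2\pi c_1}=\frac{e^{2\pi^2/K-\int\ell\,d\omega}}{8q^2}\le C_K .\qquad∎
$$

**Lemma 5.** *Let $\beta$ be $0$ or $\pi^{-1}\log\Omega$, and now put $\lambda=\Omega-\beta$. For small $t$ there is a constant $c$ such that $\rho(y)=c\,e^{i\lambda y}R(y)$ satisfies $P\rho(-i\pi)=1$. Moreover,*

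$$
b(h_\rho)\le(C_K+o(1))\,e^{\pi\beta}\varepsilon,
$$

*and for $y\ne0$*

$$
e^{\pi\beta}u_\rho(y)=m(y)e^{i\lambda y}+o(1)e^{-|y|},\qquad
\frac{e^{\pi\beta}}{\Omega}u_\rho'(y)=i\,m(y)e^{i\lambda y}+o(1)e^{-|y|}.
$$

*Proof.* Put $\gamma=t\lambda-\pi$. Then $\gamma\to\pi$ and $PR(i\gamma)\to1$. By (7), the required constant is

$$
c=\frac{e^{t\lambda^2/2-\pi\lambda}}{PR(i\gamma)}=\frac{e^{-\pi\beta+t\beta^2/2}}{PR(i\gamma)}=(1+o(1))e^{-\pi\beta}.
$$

Again by (7),

$$
|P\rho(x)|=e^{-\pi\lambda}\frac{|PR(x+it\lambda)|}{|PR(i\gamma)|}=e^{\pi\beta}\varepsilon\,\big(|R(x+2\pi i)|+o(1)\big).
$$

Since $|R(x+2\pi i)|/|x+i\pi|=|m(x+2\pi i)|$, Lemmas 3 and 4 give the bias bound.

Next, $u_\rho(y)=ce^{i\lambda y}I(y)$, where

$$
I(y)=\int_0^{-\operatorname{sgn}(y)\infty}e^{(y-i\gamma)v}f(v)\,dv,\qquad f(v)=e^{-tv^2/2}R(y-tv).
$$

On the integration ray, $|e^{(y-i\gamma)v}|\le1$ and $|y-tv|\ge|y|$. By Cauchy's estimates, $R$, $R'$ and $R''$ are $O(e^{-|y|})$ on $\mathbb R$. Thus $|f'(0)|+\int|f''|=O(s)e^{-|y|}$, with the integral taken over the ray. Two integrations by parts give

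$$
I(y)=-\frac{R(y)}{y-i\gamma}+O(s)e^{-|y|}=m(y)+o(1)e^{-|y|}.
$$

Differentiating $I$ replaces $f(v)$ by $vf(v)+e^{-tv^2/2}R'(y-tv)$. Integrate the first term by parts once and bound the second directly. This gives $I'(y)=O(1/s)e^{-|y|}$. The remaining claims follow from $u_\rho'=ce^{i\lambda y}(i\lambda I+I')$, $\lambda/\Omega\to1$ and $1/(s\Omega)\to0$. ∎

*Proof of (2).* Take $\chi=\psi$ and $\beta=0$. The function $h_\rho$ has the desired bias but may leave $[0,1]$. We repair this by adding higher frequencies, which Gaussian smoothing almost removes.

For $p\in[0,1]$, let

$$
\Pi_p(\vartheta)=p+2\sum_{k=1}^K\Big(1-\frac kK\Big)\frac{\sin(k\pi p)}{k\pi}\cos(k\vartheta).
$$

This is a Fejér mean of the indicator of $[-\pi p,\pi p]$, so it lies in $[0,1]$. On $\mathbb R$ write $m=q\alpha\psi e^{i\varphi}$, where $\alpha$ and $\varphi$ are continuous and $0<\alpha\le q$. Define

$$
H(y,\vartheta)=(1-\alpha(y))F(y)+\alpha(y)\,\Pi_{F(y)}(\vartheta+\varphi(y)).
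$$

Then $H\ge F/K$ and $1-H\ge(1-F)/K$, so both are at least $e^{-|y|}/(2K)$. Furthermore,

$$
H(y,\vartheta)=F(y)+2\operatorname{Re}\sum_{k=1}^Km_k(y)e^{ik\vartheta},
$$

where the $m_k$ are continuous, $m_1=m$, and $|m_k|\le|m|=O(e^{-2|y|})$.

For $k\ge2$, multiply $m_k$ by a continuous cutoff with large compact support, and convolve with a narrow Gaussian. This yields entire functions $\tilde m_k$, independent of $t$ and bounded on horizontal strips, such that on $\mathbb R$

$$
|\tilde m_k-m_k|\le\frac{e^{-|y|}}{16K^2},\qquad|\tilde m_k|+|\tilde m_k'|=O(e^{-|y|}). \tag{14}
$$

By (7), for either choice of $\beta$ and $2\le k\le K$,

$$
\sup_{\mathbb R}|P(\tilde m_ke^{ik\lambda\cdot})|=O(e^{-tk^2\lambda^2/2})=O(\varepsilon^3). \tag{15}
$$

Now put $h(0)=1/2$ and, for $y\ne0$,

$$
h(y)=h_\rho(y)+2\operatorname{Re}\sum_{k=2}^K\tilde m_k(y)e^{ik\Omega y}.
$$

By (12), $|h_0-F|\le(1-e^{-t/2})e^{-|y|}$. Together with Lemma 5 and (14), this gives

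$$
|h(y)-H(y,\Omega y)|\le\Big(\frac1{8K}+o(1)\Big)e^{-|y|}.
$$

So $h$ takes values in $[0,1]$ for small $t$. By Lemma 5 and (15), $b(h)\le(C_K+o(1))\varepsilon$. Finally, $C_K\to C_*$ as $K\to\infty$ by (8). Together with (3), this proves (2). ∎

### A.5 Proof of Corollary 1

After step 1, the coordinates of the gradient noise are independent. Suppose the two chains are at the same state, and give them the same increments. In each chain the signs are then independent across coordinates. Their probabilities in coordinate $j$ differ by at most $202e^{-2\pi^2/(\tau z_j)^2}$, by Proposition 2. Couple each pair of signs maximally, and apply a union bound over coordinates and iterations. ∎

### A.6 Proof of Proposition 3

*Lower bound.* Let $h$ be a nondecreasing estimator, $G=Ph$, $D=G-F$ and $b=b(h)$. We may assume $b\le3\Omega\varepsilon$.

Since $G'(\zeta)=\int\phi_s(\zeta-y)\,dh(y)$ with $dh\ge0$, we have $|G'(x+iv)|\le e^{v^2/(2t)}G'(x)$. Integrating vertically,

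$$
|D(x+2\pi i)|\le b+G'(x)\int_0^{2\pi}e^{v^2/(2t)}dv=b+(1+o(1))\frac{G'(x)}{\Omega\varepsilon}.
$$

On $\mathbb R$, $|D''|\le1+1/t$. Landau's inequality $\|D'\|_\infty^2\le4\|D\|_\infty\|D''\|_\infty$ therefore gives $G'=F'+o(1)$, uniformly in $x$ and $h$. Lemma 1, (8) and (9) yield

$$
1\le\frac{8b}{\Omega\varepsilon}\,\mathcal G(F'+o(1))=(1+o(1))\frac{b}{2\Omega\varepsilon}.
$$

Thus $b\ge(2+o(1))\Omega\varepsilon=(4\pi+o(1))\varepsilon/t$.

*Upper bound.* Apply Lemmas 4 and 5 with $\chi=F'$ and $\beta=\pi^{-1}\log\Omega$. On $\mathbb R$ write $im=q\alpha F'e^{i\varphi}$, with $\alpha,\varphi$ continuous and $0<\alpha\le q$. Nonnegativity of the Fejér kernel gives

$$
H(y,\vartheta):=F'(y)\Big\{1+2\alpha(y)\sum_{k=1}^K\Big(1-\frac kK\Big)\cos\big(k(\vartheta+\varphi(y))\big)\Big\}\ge\frac{F'(y)}K\ge\frac{e^{-|y|}}{4K}.
$$

Write $H=F'+2\operatorname{Re}\sum_{k=1}^Km_ke^{ik\vartheta}$. Then $m_1=im$ and $|m_k|\le|m|$. Choose $\tilde m_k$ as in (14), and put

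$$
h(y)=h_\rho(y)+2\operatorname{Re}\sum_{k=2}^K\frac{\tilde m_k(y)}{ik\lambda}e^{ik\lambda y}.
$$

By Lemmas 2 and 5, for $y\ne0$ and small $t$,

$$
h'(y)\ge H(y,\lambda y)-\Big(\frac1{8K}+o(1)\Big)e^{-|y|}>0 .
$$

The jump at zero is nonnegative by Lemma 3, and $h$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. With $h(0)=h(0+)$, it is therefore a distribution function.

Lemma 5 and (15) give $b(h)\le(C_K+o(1))\Omega\varepsilon$, and $C_K\to2$ by (8). This proves the first statement. If $X$ has distribution function $h$, then $X+sZ$ has distribution function $Ph$, so the second statement follows too. ∎

### A.7 Proof of Proposition 4

*(a)* Only three coordinates of $W$ are used, so we may take $n=4$. For $0<r<\pi$, the number $1+e^{y+ir}$ is a sum of two vectors with arguments $0$ and $r$. Its argument thus lies in $(0,r)$, and $h^\circ\in[0,1]$.

For $w\in\mathbb R^3$ with $|w|=r<\pi$,

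$$
h^\circ(y,w)=\frac1{2r}\int_{-r}^rF(y+iv)\,dv=\mathbb E\,F(y+i\langle U,w\rangle),
$$

where $U$ is uniform on the unit sphere of $\mathbb R^3$. For each value of $U$, the function $F(y+i\langle U,w\rangle)$ is harmonic in $(y,w)$ on $|w|<\pi$. Hence so is $h^\circ$.

By the mean value property, $h^\circ$ averages to $F(x)$ over every sphere in $\mathbb R^4$ with centre $(x,0)$ and radius below $\pi$. The law of $(Y,W)$ is spherically symmetric about $(x,0)$. Therefore

$$
b_s(h^\circ)\le\Pr(\chi_4^2\ge\pi^2/t)=\Big(1+\frac{\pi^2}{2t}\Big)e^{-\pi^2/(2t)}.
$$

*(b)* We use the support theorem for Laplace transforms (Arendt et al., 2011, Chapter 2). If $\int_0^\infty e^{-pv}k(v)dv$ converges absolutely for large $p$, and is $O(e^{-cp})$ as $p\to\infty$ through real values, then $k=0$ almost everywhere on $(0,c)$.

Suppose that, for some $c>\pi^2/2$, we have $b_s(h)\le e^{-c/t}$ for all small $t$. Fix a nonzero smooth function $\nu\ge0$ supported in $[0,1]$. For $N\ge1$ define

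$$
f_t(x)=\frac1\pi\int\nu(\xi-N)e^{t\xi^2/2}\sin(\xi x)\,d\xi .
$$

These are Schwartz functions with $Pf_t=f_0$. For fixed $N$, $\|f_t\|_1$ is bounded for $t\le1$. Also $\|f_0\|_1$ is bounded uniformly in $N$, because translating $\nu$ does not change the modulus of its Fourier transform. For $w\in\mathbb R^{n-1}$ put

$$
A(w)=\int h(y,w)f_0(y)\,dy,\qquad A_0(w)=\int\nu(\xi-N)\frac{\cosh(\xi w_1)}{\sinh(\pi\xi)}\,d\xi .
$$

Fubini's theorem gives $\int\mathbb Eh(x+sZ,W)f_t(x)dx=\mathbb EA(W)$. From

$$
F(x)=\frac12+\int_0^\infty\frac{\sin(\xi x)}{\sinh(\pi\xi)}d\xi,\qquad\mathbb E\cosh(\xi W_1)=e^{t\xi^2/2},
$$

we also get $\int Ff_t\,dx=\mathbb EA_0(W)$. Hence, for fixed $N$,

$$
\int_{\mathbb R^{n-1}}e^{-|w|^2/(2t)}\big(A(w)-A_0(w)\big)dw=O(e^{-c/t}).
$$

In polar coordinates this is a Laplace transform in $v=|w|^2/2$, evaluated at $p=1/t$. The support theorem shows that $A$ and $A_0$ have the same integral over the ball $|w|^2<2c$.

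The integral of $A$ is bounded uniformly in $N$, since $|A|\le\|f_0\|_1$. But $A_0\ge0$, and $A_0(w)\to\infty$ as $N\to\infty$ whenever $w_1>\pi$. Such points form a subset of the ball of positive measure, because $2c>\pi^2$. By Fatou's lemma the integral of $A_0$ diverges, a contradiction. ∎
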